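# Rapid screening under adaptive search: good selection with stochastic constraints and its minimax cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We study screening for stochastically constrained optimization via simulation when a search uses earlier output to generate new solutions. Outputs are normal with unknown covariances, and there are $m$ constraints with tolerances. We give an algorithm that keeps one survivor and never restarts sampling. With probability at least $1-\alpha$, its answer is good among the visited solutions after every iteration, with no indifference-zone assumption. Suppose the search visits at most $k$ solutions, its chains of significant improvements across iterations have length at most $L$, and the standardized variances are at most $\sigma^2$, where $\sigma\ge1$. The expected sample size is then $O(\sigma^2k\log(mL/\alpha))$, although the algorithm knows none of $k$, $L$ and $\sigma$. For algorithms that carry at most $M\le k/4$ survivors, and for $\alpha\le10^{-3}$, we prove that the minimax sample size has order $\sigma^2k\log(mL'/\alpha)$, where $L'=\min\{L,k/M\}$. The leading constant tends to 2 as $\alpha$, $1/\sigma$, $M/k$ and $L'/k$ tend to zero.

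**Keywords** Simulation · Optimization via simulation · Ranking and selection · Stochastic constraint · Adaptive search

## 1 Introduction

Discrete optimization via simulation problems often have too many solutions to simulate them all. A search then proposes candidates, and a ranking and selection (R&S) procedure decides which to keep. Classical R&S assumes that the candidates are fixed in advance. For $k$ fixed candidates, a total sample size linear in $k$ is attainable (Even-Dar et al. 2006; Zhong and Hong 2022). Hassidim et al. (2020) sharpened the leading constant, and Huang et al. (2026) showed that a tournament can reuse its observations and keep the linear rate. Hong and Nelson (2007) considered candidates that are revealed sequentially. Eckman and Henderson (2018), however, showed that established guarantees can fail when the data that guided a search are reused for selection. For a fixed stream of candidates with bounded outputs, Jin et al. (2021), following Assadi and Wang (2020), obtained a good selection from $O(k\log(1/\alpha))$ observations while storing one candidate. These works have no stochastic constraints.

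Constrained selection from a fixed set was treated by Andradóttir and Kim (2010), and by Healey et al. (2014) for several constraints. Lardy et al. (2025) obtained asymptotically optimal sample sizes for a fixed set with one constraint and unknown covariances. Our starting point is Tsai and Yang (2017), who combined feasibility checking, screening and solution generation for zero-one problems. Their Theorems 1 and 5 state that Algorithms $\mathcal A$ and $\mathcal C$ select the best desirable visited solution with probability $1-\alpha$. These results assume one constraint, an indifference zone, independent sampling, and numbers of iterations and solutions specified beforehand. No bound on the sample size is given. The feasibility error is divided among all $k$ solutions, so the thresholds grow at least like $\log(k/\alpha)$.

The aim of this paper is to remove these restrictions and to determine the cost of screening under adaptive search. Validity alone could be obtained by a union bound over all solutions, at a cost of order $k\log(mk/\alpha)$. We replace $k$ inside the logarithm by the *depth* $L$ of the search, which counts successive significant improvements and never exceeds the number of iterations. We then prove a lower bound that matches this in order and, in the limit stated in Theorem 4, in its constant. With one survivor, an ordinary neighborhood search already forces this bound. Thus the linear rate known for fixed streams cannot be kept in the adaptive constrained problem. To our knowledge, neither the depth-dependent upper bound nor the matching lower bound was known.

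Several ingredients are borrowed. Jin et al. (2021) replace a stored incumbent only by a challenger that wins by a margin in a longer test. Thresholds that decrease as a test lengthens appear in Grossman and Moshkovitz (2016). Counting only significant improvements is the idea behind the Ladder of Blum and Hardt (2015). The lower bound uses a standard change of measure (Mannor and Tsitsiklis 2004) on blocks that may hide one good candidate, as do the streaming lower bounds of Assadi and Wang (2022) and Braverman et al. (2026).

Section 2 defines the problem and the guarantee. Section 3 presents the algorithms, Sect. 4 gives the lower bounds, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Framework

We wish to maximize $E[X]$ over $\mathbf S\in\{0,1\}^d$ subject to $E[Y_j]\le Q_j$ for $j=1,\dots,m$, where $m\ge1$. A replication of a solution returns $(X,Y_1,\dots,Y_m)$. This vector is multivariate normal with positive variances, and its mean and covariance are unknown and depend on the solution. The analyst specifies an objective tolerance $\delta>0$, constraint tolerances $\epsilon_j>0$, and $\alpha\in(0,1/2]$. We standardize the outputs as

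$$Z_0=X/\delta,\qquad Z_j=(Q_j+\epsilon_j-Y_j)/(2\epsilon_j),\quad j=1,\dots,m.$$

Solutions are numbered in order of generation. For solution $i$, let $z_{ij}$ be the mean of $Z_j$, and let $\sigma_i^2$ be the largest variance among $Z_0,\dots,Z_m$. The solution is *desirable* if $z_{ij}\ge1$ for all $j\ge1$, that is, if $E[Y_j]\le Q_j-\epsilon_j$. It is *admissible* if $z_{ij}\ge0$ for all $j\ge1$, and *unacceptable* otherwise. Admissible therefore means desirable or acceptable in the terminology of Tsai and Yang (2017).

At iteration $r=1,2,\dots$, the *search* either stops or generates a finite nonempty batch $J_r$ of solutions. It may use all earlier observations and decisions, and even the true means. A solution generated again is treated as new. Let $\mathcal F_r$ denote the history up to and including the generation of $J_r$. We assume that, given $\mathcal F_r$, the replications of each $i\in J_r$ are i.i.d. with that solution's distribution. Different solutions in one batch may be dependent, so common random numbers are allowed within an iteration.

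An *answer* is a visited solution or the word "none". A solution $i$ is a *good* answer if it is admissible and $z_{i0}>z_{i'0}-1$ for every desirable visited $i'$. The answer "none" is good if no desirable solution has been visited. Our guarantee is

$$\Pr\{\text{the answer is good after every iteration}\}\ge1-\alpha. \tag{1}$$

If the best desirable visited solution leads all other admissible visited solutions by at least $\delta$, it is the only good answer. Hence (1) bounds by $\alpha$ the probability that this indifference-zone condition holds and the best solution is not selected. When the condition holds surely, this is the guarantee of Tsai and Yang. The probability in (1) is taken over the whole run, and we make no claim conditional on the realized set of visited solutions.

The *depth* of a run is the greatest length of a sequence of admissible solutions, taken from strictly increasing iterations, whose objective means increase by at least $\delta$ at each step. It is at most the number of iterations. It is also at most $1+\Delta/\delta$, where $\Delta$ is the range of the admissible objective means.

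We write $T$ for the total number of replications and put

$$\kappa(\sigma)=\frac{2}{\log(1+\sigma^{-2})},\qquad\text{so that}\qquad 2\sigma^2\le\kappa(\sigma)\le2\sigma^2+1 .$$

This is the reciprocal of the usual information number for a unit shift with unknown variance (see Jourdan et al. 2023).

## 3 Algorithms

### 3.1 Setting and notation

The algorithms keep an *incumbent* and a *bar* $B$, which is a lower confidence limit for the incumbent's standardized objective mean. Put $B_0=B$ and $B_j=0$ for $j\ge1$. An iteration is *productive* if the incumbent changes during it. The counter $\ell$ is one plus the number of earlier productive iterations.

Fix $\gamma\in(0,1/12]$. For $x\ge1$ define

$$a(x)=\log\frac{28(m+1)\,x\,(1+\log x)^2}{\alpha},\qquad A(x)=\bigl(1+\sqrt{a(x)}\bigr)^2 .$$

A solution is evaluated in stages $s=0,1,\dots$, with half-widths $w_s$ and thresholds $c_s$ given by

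$$w_0=1-6\gamma,\quad c_0=6\gamma,\qquad w_s=2^{1-s}\gamma,\quad c_s=\gamma+3w_s\quad(s\ge1).$$

Let $\bar Z_{ij}(n)$ and $V_{ij}(n)$ be the sample mean and unbiased sample variance of $Z_j$ in the first $n$ replications of solution $i$. Let $V_i(n)=\max_jV_{ij}(n)$, and define

$$N_{is}=\min\Bigl\{n\ge2:(n-1)\log\bigl(1+w_s^2/V_i(n)\bigr)\ge2^{s+1}A(\ell)\Bigr\},$$

$$t_i=\min\{s\ge1:2^sA(\ell)\ge A(i)\},$$

$$W_{ij}(n)=\Bigl[V_{ij}(n)\Bigl(e^{2(a(\ell)+2\log n)/(n-1)}-1\Bigr)\Bigr]^{1/2}.$$

The sizes $N_{is}$ are nondecreasing in $s$, and each stage uses all observations of the earlier stages. Table 1 collects the notation.

**Table 1** Notation of Sect. 3.1

| Symbol | Meaning |
|---|---|
| $B$ | Lower confidence limit for the incumbent |
| $\ell$ | One plus the number of earlier productive iterations |
| $w_s,\ c_s$ | Half-width and threshold of stage $s$ |
| $N_{is}$ | Cumulative sample size of solution $i$ at stage $s$ |
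| $t_i$ | Last stage for solution $i$ |
| $W_{ij}(n)$ | Half-width for early elimination |

### 3.2 Algorithm $\mathcal D$

The algorithm treats two errors differently. Any generated solution might be promoted wrongly, so the confidence required for promotion grows with the index $i$. A wrong elimination matters only when it prevents an improvement, so the confidence required for elimination grows only with $\ell$.

**Algorithm $\mathcal D$**

**Setup:** Choose $\alpha$, $\delta$, $\epsilon_1,\dots,\epsilon_m$ and $\gamma$. Set $r=\ell=1$ and $B=-\infty$, and let the incumbent be "none".

**Initialization:** Obtain $J_r$ from the search and put it in a uniformly random order, independently of everything else. Apply the next three stages to each $i\in J_r$ in turn. The evaluation of a solution ends as soon as it is eliminated.

**Screening Stage ($s=0$):** Take replications one at a time until there are $N_{i0}$. Eliminate $i$ as soon as $n\ge2$ and $\bar Z_{ij}(n)+W_{ij}(n)\le B_j+1$ for some $j\in\{0,\dots,m\}$. At $n=N_{i0}$, also eliminate $i$ if $\bar Z_{ij}(N_{i0})\le B_j+c_0$ for some $j$.

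**Confirmation Stage ($s=1,\dots,t_i$):** Increase the sample size to $N_{is}$. Eliminate $i$ if $\bar Z_{ij}(N_{is})\le B_j+c_s$ for some $j$.

**Selection Stage:** If $i$ has not been eliminated, *promote* it: make it the incumbent and set $B=\bar Z_{i0}(N_{it_i})-w_{t_i}$.

**Stopping Rule:** When $J_r$ is exhausted, report the incumbent. If the iteration was productive, increase $\ell$ by one. Unless the search stops, increase $r$ by one and return to Initialization.

**Theorem 1** *Under the assumptions of Sect. 2, for every problem and every search, each iteration of Algorithm $\mathcal D$ ends almost surely and (1) holds.*

**Theorem 2** *Under the same assumptions, let $k$, $L\ge1$, $H$ and $\kappa^*$ be constants. Suppose that almost surely at most $k$ solutions are generated, the depth is at most $L$, $\sum_i\kappa(\sigma_i)\le H$, and $\max_i\kappa(\sigma_i)\le\kappa^*$. Put $\Lambda=\log(mL/\alpha)$. Then Algorithm $\mathcal D$ satisfies*

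$$E[T]\le\Bigl(\frac{1+\gamma}{1-6\gamma}\Bigr)^2\Lambda H+C_\gamma\Bigl\{H+k\log(2m)+\kappa^*\Lambda\sqrt{kL}\Bigr\}, \tag{2}$$

*where $C_\gamma$ depends only on $\gamma$.*

The proofs are in Appendices A.2 and A.3. The algorithm uses none of the four constants in Theorem 2. If all $\sigma_i\le\sigma$ with $\sigma\ge1$, then (2) gives $E[T]=O(\sigma^2k\log(mL/\alpha))$. In particular, with $R$ iterations as in Tsai and Yang (2017), the cost per solution is $O(\sigma^2\log(mR/\alpha))$, however large the batches are.

Two features keep the confirmation cost small. The thresholds $c_s$ decrease, so a solution that passes one stage is unlikely to fail the next, wherever its mean lies. The random order limits the expected number of promotions in a batch of size $b$ to $1+\log b$. The main disadvantage of the algorithm is that its constants are conservative. We do not claim that it saves replications on small problems.

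### 3.3 Algorithm $\mathcal E$

If $M\ge1$ solutions may be carried between iterations, small batches can be merged.

**Algorithm $\mathcal E$**

**Waiting Stage:** Add each new batch to a waiting list without simulating it.

**Evaluation Stage:** When the list holds at least $M$ solutions, or the search stops with a nonempty list, process the list as one iteration of Algorithm $\mathcal D$ and empty it.

At most $M-1$ waiting solutions and one incumbent are carried over. The merged batches form a search in the sense of Sect. 2, so by Theorem 1 the final answer is good with probability at least $1-\alpha$. There are at most $k/M+1$ merged batches, and merging cannot increase the depth. Thus (2) holds with $L$ replaced by $\min\{L,k/M+1\}$. For $M=1$ the two algorithms coincide.

## 4 Efficiency results

### 4.1 Lower bounds

An *$M$-survivor algorithm* may sample the current batch and its survivors in any adaptive, randomized way. It ends each iteration, after finitely many replications almost surely, by keeping at most $M$ solutions. A discarded solution cannot be sampled or selected later. When the search stops, the algorithm may sample its survivors further before answering. It is *valid* if its final answer is good with probability at least $1-\alpha$ for every problem and search.

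**Theorem 3** *Let $k=nL$ for positive integers $n$ and $L$. Let $\sigma>0$ and $\theta\in(0,1)$, with $\theta^2L\ge\alpha$, and put*

$$p=1-\alpha-\frac Mn-2\theta-\frac{\alpha}{\theta^2L}.$$

*Consider problems on $\{0,1\}^k$ with independent outputs. Consider searches with $L$ iterations, each of which generates $n$ Hamming neighbors of a survivor, or of the zero vector if there is no survivor. Every valid $M$-survivor algorithm satisfies the following bounds.*

*(a) Over such problems and searches with all standardized variances equal to $\sigma^2$,*
$$\sup E[T]\ge2\sigma^2(1-\theta)k\bigl\{p\log(\theta^2mL/\alpha)-e^{-1}\bigr\}.$$

*(b) If up to $L$ visited solutions may instead have standardized variances as large as $\sigma^2+2$, then*
$$\sup E[T]\ge\kappa(\sigma)(1-\theta)k\bigl\{p\log(\theta^2L/\alpha)-e^{-1}\bigr\}.$$

The proof in Appendix A.4 shows three further facts.

- The hard problems have an indifference zone, so the bounds also apply to algorithms that promise only correct selection under that assumption.
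- For $M=1$, the search simply generates neighbors of the survivor and uses no knowledge of the means.
- The bounds with $M=1$ hold for every algorithm satisfying (1), even one that never discards a solution.

Part (b) shows that the coefficient of $\Lambda H$ in (2), which tends to one as $\gamma\to0$, cannot be made smaller than one. To see this, fix $\sigma$ and $m$, and let $\alpha\to0$ and $n/M\to\infty$. The hard problems have $H=(1+o(1))k\kappa(\sigma)$, and letting $\theta\to0$ slowly gives the lower bound $(1-o(1))\Lambda H$.

### 4.2 The minimax sample size

Consider all problems and searches that generate at most $k$ solutions, with depth at most $L$ and all $\sigma_i\le\sigma$. The dimension $d$ is unrestricted. Let $T^*$ be the infimum, over valid $M$-survivor algorithms, of the worst-case $E[T]$ in this class.

**Theorem 4** *Let $L\ge1$, $M\le k/4$, $\sigma\ge1$ and $\alpha\le10^{-3}$, and put $L'=\min\{L,k/M\}$. For a universal constant $C$,*

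$$\tfrac1{12}\,\sigma^2k\log\frac{mL'}\alpha\le T^*\le C\sigma^2k\log\frac{mL'}\alpha .$$

*Along any sequence with $\alpha\to0$, $\sigma\to\infty$, $M/k\to0$ and $L'/k\to0$, with $m$ varying arbitrarily,*

$$T^*=(2+o(1))\,\sigma^2k\log\frac{mL'}\alpha .$$

The upper bounds are achieved by Algorithm $\mathcal E$, with $\gamma\to0$ slowly in the second statement (see Appendix A.5). The limit $\sigma\to\infty$ is the usual R&S limit of small tolerances.

### 4.3 The price of adaptive search

The term $\log L$ is caused by the feedback from screening to the search, as the next result shows.

**Theorem 5** *Suppose that $R$ batches, with $k$ solutions in total, are fixed in advance, and that all $\sigma_i\le\sigma$ with $\sigma\ge1$. Run Algorithm $\mathcal D$ with $\ell$ held at 1. Its final answer is good with probability at least $1-\alpha$, and*
$$E[T]\le C_\gamma\,\sigma^2\bigl(k+R\log^4(ek)\bigr)\log(m/\alpha).$$

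For example, take one survivor and $\sqrt k$ batches of size $\sqrt k$, with $m$, $\sigma$ and $\alpha$ fixed. Batches fixed in advance cost $O(k)$ replications. By Theorem 3, batches produced by a neighborhood search can cost $\Omega(k\log k)$. In a fixed list, losing an early improvement is harmless if a better solution comes later. In a neighborhood search, the loss can prevent that better solution from being generated.

## 5 Conclusions

For normal outputs, rapid screening can guarantee good selection after every iteration of an arbitrary adaptive search, with several constraints and no indifference zone. Under the conditions of Theorem 4, its minimax cost per solution is governed by $\log(m\min\{L,k/M\}/\alpha)$, and the algorithms given here attain that cost.

These are worst-case results, and we report no experiments. Natural next steps are to reduce the constants for problems of moderate size, to quantify the savings from early elimination and from correlation between outputs, and to treat non-normal outputs.

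## Appendix

Attach to every solution an infinite sequence of replications, so that all $N_{is}$ are defined whether or not the algorithm reaches them. Write $\ell_r$ for the counter during iteration $r$. It is $\mathcal F_r$-measurable, and $\ell_r\le i$ for $i\in J_r$. The letter $C$ denotes constants that depend only on $\gamma$. We use $a(x)>4$ and

$$\sum_{x\ge1}(m+1)e^{-a(x)}\le\frac\alpha{28}\Bigl(1+\int_1^\infty\frac{dx}{x(1+\log x)^2}\Bigr)=\frac\alpha{14}. \tag{3}$$

### A.1 Estimates for one solution

Fix $i\in J_r$, condition on $\mathcal F_r$, and drop the index $i$. Let $v_j$ be the variance of $Z_j$. We need three standard facts.

First, by the Helmert transformation, the vector $\bar Z(n)$ is independent of the variance history $(V_j(n'):0\le j\le m,\ n'\le n)$. Moreover, $V_j(n)/v_j$ is the average of the first $n-1$ terms of an i.i.d. $\chi^2_1$ sequence.

Second, these averages form a reversed martingale, so Doob's inequality extends Chernoff's bound to all later times. For an integer $\nu\ge1$ and $0<\eta<1$, this gives

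$$\Pr\Bigl\{\inf_{n>\nu}\frac{V_j(n)}{v_j}\le1-\eta\Bigr\}\le e^{-\nu\eta^2/4},\qquad \Pr\Bigl\{\sup_{n>\nu}\frac{V_j(n)}{v_j}\ge1+\gamma\Bigr\}\le e^{-\nu\gamma^2/8}. \tag{4}$$

Third, for $n\ge2$ and $h>0$,

$$\Pr\bigl\{(\bar Z_j(n)-z_j)^2\ge V_j(n)(e^{2h/(n-1)}-1)\bigr\}\le e^{-h}. \tag{5}$$

Indeed, let $\mathsf t$ be the Student statistic and $\nu=n-1$. The event implies $\nu/(\nu+\mathsf t^2)\le e^{-2h/\nu}$. This ratio is Beta$(\nu/2,1/2)$, and rescaling the beta integral shows that its distribution function at $x$ is at most $x^{\nu/2}$.

We also use the concavity inequality

$$\log(1+cx)\ge c\log(1+x)\qquad(0\le c\le1,\ x\ge0). \tag{6}$$

**Lemma 1** *Let $w,h>0$. Let $N\ge2$ be a finite stopping time of the variance history with $(N-1)\log(1+w^2/V(N))\ge2h$. Then, for each $j$,*
$$\Pr\{|\bar Z_j(N)-z_j|\ge w\}\le\psi(h):=2e^{2\sqrt h-h}\le6e^{-(\sqrt h-1)^2}.$$

*Proof* We may assume $h>4$, since otherwise $\psi(h)\ge1$. On $\{N=n\}$ we have $w^2\ge V_j(n)(e^{2h/(n-1)}-1)$. By (5), the values of $n$ with $n-1<h^2$ contribute at most $h^2e^{-h}$.

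Put $\eta=2/\sqrt h$. By (4), the event that $N-1\ge h^2$ and $V_j(N)\le(1-\eta)v_j$ has probability at most $e^{-h}$.

In the remaining case, $\log(1+x)\le x$ gives $Nw^2/v_j\ge2h(1-\eta)$. Given $N$ and the variance history up to $N$, the variable $\bar Z_j(N)$ is normal with mean $z_j$ and variance $v_j/N$. This case therefore contributes at most $e^{-h(1-\eta)}=e^{2\sqrt h-h}$. The lemma follows from $h^2+1\le(1+h)^2\le e^{2\sqrt h}$. ∎

**Lemma 2** *There is a random variable $D_i$ with $E[D_i\mid\mathcal F_r]\le C\log(2m)$ such that, for all $s\ge0$,*
$$N_{is}\le D_i+n_{is},\qquad n_{is}:=(1+\gamma)\,2^sA(\ell_r)\,\kappa(\sigma_i)/w_s^2 .$$

*Proof* Let $D_i$ be the least $n\ge2$ such that $V_i(n')\le(1+\gamma)\sigma_i^2$ for all $n'\ge n$. By (4), $\Pr\{D_i>n\mid\mathcal F_r\}\le\min\{1,(m+1)e^{-(n-1)\gamma^2/8}\}$. Summing over $n$ bounds the mean.

For $n\ge D_i$, (6) gives
$$\log\bigl(1+w_s^2/V_i(n)\bigr)\ge\frac{2w_s^2}{(1+\gamma)\kappa(\sigma_i)}.$$
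Hence $N_{is}\le\max\{D_i,\lceil n_{is}\rceil+1\}\le D_i+n_{is}$. ∎

Say that $i$ *misses at stage $s$* if $|\bar Z_{ij}(N_{is})-z_{ij}|\ge w_s$ for some $j$. We have $\sqrt{2^sA(\ell_r)}-1\ge\sqrt{2^sa(\ell_r)}$ and $2^{t_i}A(\ell_r)\ge A(i)$. Lemma 1 therefore gives

$$\Pr\{i\text{ misses at }s\mid\mathcal F_r\}\le6(m+1)e^{-2^sa(\ell_r)},\qquad \Pr\{i\text{ misses at }t_i\mid\mathcal F_r\}\le6(m+1)e^{-a(i)}. \tag{7}$$

### A.2 Proof of Theorem 1

Each iteration ends almost surely by Lemma 2.

*Promotions.* Since $c_s-w_s>\gamma$ for $s\ge1$, every promotion raises the bar by more than $\gamma$. Suppose that $i$ is promoted and does not miss at $t_i$, and let $B'$ be the new bar. Then

$$i\text{ is admissible},\qquad B'<z_{i0}<B'+2\gamma. \tag{8}$$

Let $F$ be the number of generated solutions that miss at their last stage $t_i$. By (3) and (7), $E[F]\le3\alpha/7$.

*Eliminations.* Call $i\in J_r$ *misleading* if it misses at some stage, or if $|\bar Z_{ij}(n)-z_{ij}|\ge W_{ij}(n)$ for some $j$ and some $n\ge2$. By (5) and (7),

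$$\Pr\{i\text{ is misleading}\mid\mathcal F_r\}\le(m+1)\Bigl(6\sum_{s\ge0}e^{-2^sa(\ell_r)}+\sum_{n\ge2}\frac{e^{-a(\ell_r)}}{n^2}\Bigr)\le8(m+1)e^{-a(\ell_r)}. \tag{9}$$

We claim that if $i$ is desirable and not misleading, then

$$B>z_{i0}-1\quad\text{once }i\text{ has been evaluated}. \tag{10}$$

If $i$ is promoted, this follows from (8). If it is eliminated on coordinate $j$, either elimination rule implies $z_{ij}<B_j+1$, because $c_s+w_s\le1$ for all $s$. Desirability then forces $j=0$, which proves (10).

*The union bound.* Call iteration $r$ *critical* if $J_r$ contains a desirable $i$ with $z_{i0}\ge B+1$, where $B$ is the bar at the start of the iteration. In that case let $i_r$ be the best desirable solution in $J_r$, with ties broken by index. Let $\tau_x$ be the first critical iteration with $\ell_r=x$, if there is one.

The event $\{\tau_x=r\}$ and the index $i_r$ are $\mathcal F_r$-measurable. By (9) and (3), the probability that some $i_{\tau_x}$ is misleading is at most
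$$\sum_{x\ge1}8(m+1)e^{-a(x)}\le4\alpha/7.$$
With probability at least $1-\alpha$, therefore, $F=0$ and no $i_{\tau_x}$ is misleading. We work on this event.

By (10), the bar rises during iteration $\tau_x$. That iteration is productive, so no later iteration has counter $x$. Every critical iteration is thus one of the $\tau_x$.

It follows that each iteration $r$ ends with $B>z_{i0}-1$ for all desirable $i\in J_r$. This holds by (10) if $r$ is critical, and by definition otherwise. The bar never decreases, so the inequality holds for all desirable solutions visited so far. If there is an incumbent, it is good by (8). If there is none, then $B=-\infty$, so no desirable solution has been visited. ∎

### A.3 Proof of Theorem 2

By Lemma 2,

$$T\le\sum_iD_i+\sum_in_{i0}+\sum_i\sum_{s\ge1}n_{is}\mathbf 1\{i\text{ is eliminated at }s\}+\sum_{i\text{ promoted}}n_{it_i}. \tag{11}$$

The first sum has mean at most $Ck\log(2m)$. We bound the other three in turn.

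*Screening.* Let $P$ be the number of productive iterations, and put $q=\lceil1/\gamma\rceil+2$. Choose one promoted solution from each productive iteration, and delete those that miss at their last stage. The bars set by the remaining solutions increase by more than $\gamma$ at each step.

By (8), these solutions are admissible, and two of them that are $q$ places apart differ in $z_{i0}$ by more than $(q-2)\gamma\ge1$. The definition of depth gives $P-F\le qL$. Hence

$$E[P]\le qL+1. \tag{12}$$

With $\lambda=\log(mx/\alpha)$ we have $a(x)\le\lambda+2\log(1+\lambda)+\log56$, so

$$A(x)\le(1+\gamma)\log(mx/\alpha)+C. \tag{13}$$

Since $\ell_r\le P+1$, Jensen's inequality and (12) give
$$E\sum_in_{i0}\le\frac{1+\gamma}{w_0^2}\,H\,E[A(P+1)]\le\frac{(1+\gamma)^2}{w_0^2}\Lambda H+CH .$$

*Late eliminations.* Fix $i\in J_r$, condition on $\mathcal F_r$, and write $a=a(\ell_r)$ and $A=A(\ell_r)$. Note that $m+1\le e^a$, $a\le A\le4a$, and $n_{is}\le C8^sA\kappa(\sigma_i)$.

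Suppose that $i$ is eliminated at stage $s\ge2$. It passed stage $s-1$, so one of its sample means fell by more than $c_{s-1}-c_s=w_{s-1}+w_s$. It therefore misses at $s-1$ or at $s$. By (7), this has probability at most $12e^{-2^{s-2}a}$.

Suppose that $i$ is eliminated at stage 1 without missing there. Then $z_{ij}<B_j+c_1+w_1=B_j+5\gamma$ for some $j$. We may take $j\in\{0,j^*\}$, where $j^*$ minimizes $z_{ij}$ over $j\ge1$. Since $i$ passed stage 0, $\bar Z_{ij}(N_{i0})-z_{ij}>\gamma$ for this $j$. By (6), Lemma 1 applies to $N_{i0}$ with $w=\gamma$ and $h=\gamma^2A$. Elimination at stage 1 thus has probability at most $6e^{-a}+2\psi(\gamma^2A)$.

The events used in these bounds involve only the replications of $i$ and not the bar, so dependence within the batch does not matter. The expected contribution of $i$ to the third sum in (11) is at most
$$C\kappa(\sigma_i)A\Bigl(e^{-a}+\psi(\gamma^2A)+\sum_{s\ge2}8^se^{-2^{s-2}a}\Bigr)\le C\kappa(\sigma_i).$$
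The third sum has mean at most $CH$.

*Promotions.* Condition on $\mathcal F_r$ and on all replication sequences of $J_r$, so that only the order is random. Put $U_i=-\infty$ if the replications of $i$ fail one of its tests for some $j\ge1$. Otherwise put
$$U_i=\min\Bigl\{\min_{2\le n\le N_{i0}}\bigl(\bar Z_{i0}(n)+W_{i0}(n)-1\bigr),\ \min_{0\le s\le t_i}\bigl(\bar Z_{i0}(N_{is})-c_s\bigr)\Bigr\}.$$

The number $U_i$ does not depend on the order, and $i$ is promoted exactly when the current bar is below $U_i$. Whether or not $i$ is promoted, the bar is at least $U_i$ afterwards. A promoted solution therefore has a larger $U_i$ than all its predecessors in the batch.

The solution with the $h$th largest $U_i$ (ties broken by index) is thus promoted with probability at most $1/h$. Also, the iteration is productive exactly when $\max_iU_i$ exceeds the starting bar, which does not depend on the order. With $b_r=|J_r|$, the conditional expected number of promotions is at most

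$$(1+\log b_r)\,\mathbf 1\{r\text{ is productive}\}. \tag{14}$$

For $\ell\le i$ we have $a(i)-a(\ell)\le3\log(i/\ell)$. The definition of $t_i$ then gives

$$2^{t_i}\le\frac{2A(i)}{A(\ell_r)}\le\frac{2a(i)}{a(\ell_r)}\le2\bigl(1+\log(k/\ell_r)\bigr). \tag{15}$$

Hence $n_{it_i}\le C\kappa^*A(\ell_r)(k/\ell_r)^{1/4}$. We also have $1+\log b_r\le4b_r^{1/4}$.

Over the productive iterations, $\ell_r$ takes each of the values $1,\dots,P$ once. Hölder's inequality gives
$$\sum_{r\text{ productive}}b_r^{1/4}(k/\ell_r)^{1/4}\le k^{1/4}\Bigl(\sum_rb_r\Bigr)^{1/4}\Bigl(\sum_{\ell=1}^P\ell^{-1/3}\Bigr)^{3/4}\le2\sqrt{kP}.$$
By (13), $A(\ell_r)\le C\Lambda(1+\sqrt{P/L})$ in every productive iteration. By (12), the last sum in (11) therefore has mean at most
$$C\kappa^*\Lambda\sqrt k\;E\bigl[\sqrt P+P/\sqrt L\bigr]\le C\kappa^*\Lambda\sqrt{kL}.$$
Adding the four bounds proves (2). ∎

### A.4 Proof of Theorem 3

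Fix $\xi\in(0,0.4)$, and let $f_0$ be the $N(-\xi,\sigma^2)$ density.

- For (a), let $m'=m$ and let $f_1$ be the $N(1,\sigma^2)$ density.
- For (b), let $m'=1$ and let $f_1$ be the $N(1,\sigma^2+(1+\xi)^2)$ density.

Put $I=\int f_0\log(f_0/f_1)$. As $\xi\to0$, $1/I$ tends to $2\sigma^2$ in (a) and to $\kappa(\sigma)$ in (b).

*A random problem.* Split the $k$ positions of a zero-one vector into $L$ consecutive blocks of length $n$. Independently in each block, with probability $\theta$, mark one uniformly chosen position. Let $u_1<u_2<\cdots$ be the marked positions. Give every position $u$ an independent type $g(u)$, uniform on $\{1,\dots,m'\}$.

The *end* of a nonzero vector is the position of its last one. Declare a vector desirable if its end is $u_1$. For $h\ge2$, declare a vector with end $u_h$ desirable if deleting its last one leaves a desirable vector with end $u_{h-1}$.

All outputs are independent. A vector whose end is in block $r$ has $Z_0\sim N(2r,\sigma^2)$. For a desirable vector, $Z_j$ has density $f_1$ for $1\le j\le m'$ and is $N(1,\sigma^2)$ for $j>m'$. Any other vector, with end $u$, has the same distributions except that $Z_{g(u)}$ has density $f_0$, so it is unacceptable. The zero vector is never visited.

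*The search.* At iteration $r$, take as base the best desirable survivor. If there is none, take the lowest-numbered survivor, and if there is no survivor, take the zero vector. Generate the $n$ vectors obtained by setting one position of block $r$ in the base to one. For $M=1$ the base is simply the survivor, if there is one.

Say that a *loss* occurs at iteration $r$ if a desirable solution has been visited and the best one is not a survivor at the end of that iteration. Up to the first loss, a generated solution is desirable exactly when its end is marked.

At most one solution with a given end is ever generated. By the recursive definition, no desirable solution is generated after a loss, and the final answer is then wrong. Averaging validity over the random problem gives

$$\Pr\{\text{a loss occurs}\}\le\alpha. \tag{16}$$

This is the only use of validity. The best desirable visited solution always leads the other admissible ones by at least $2\delta$, so an indifference-zone guarantee also gives (16). So does (1) for an algorithm with unlimited storage, if we regard its current answer as the only survivor.

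*A testing problem.* Choose a position $u$ uniformly, and let $r$ be its block. Given $u$, let $P_0$ be the law of the experiment conditioned on block $r$ having no mark, and let $P_1$ be its law conditioned on $u$ being marked. Stop the experiment at the end of iteration $r$, or at an earlier loss.

Let $N$ be the number of replications taken by then from the solution with end $u$. Let $G$ be the event that there is no earlier loss and that this solution is not a survivor at the end of iteration $r$. With $E[T]$ averaged over the random problem,

$$P_0(G)\ge(1-\alpha)(1-M/n)^+,\qquad P_1(G)\le\frac\alpha{\theta L},\qquad E[T]\ge(1-\theta)k\,E_0[N]. \tag{17}$$

The first inequality holds because earlier losses are independent of the marking of block $r$, and at most $M$ of its $n$ solutions survive. For the second, $G$ implies under $P_1$ that the first loss occurs at $r$. Hence
$$P_1(G)\le\frac1{\theta L}\sum_r\Pr\{\text{the first loss occurs at }r\}\le\frac{\alpha}{\theta L}.$$
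The third inequality counts only replications from unmarked blocks. We may assume that $E_0[N]<\infty$.

*Change of measure.* Record $u$, the marks of the earlier blocks, all types except $g(u)$, the algorithm's random numbers, and the observations of the stopped experiment. For $1\le j\le m'$, let $\rho_j$ be the product of $f_0(Z_j)/f_1(Z_j)$ over the $N$ replications of the solution with end $u$. On this record,
$$\frac{dP_0}{dP_1}=\frac1{m'}\sum_{j=1}^{m'}\rho_j .$$

Write $g=g(u)$ and $\rho'=\frac1{m'}\sum_{j\ne g}\rho_j$. Under $P_0$ and given $g$, the products $\rho_j$ for $j\ne g$, and also $1/\rho_g$, are stopped nonnegative martingales that start at one. Thus $E_0[\rho']\le1$ and $E_0[1/\rho_g]\le1$. Wald's identity gives $E_0[\log\rho_g]=I\,E_0[N]$.

Put $y=\theta^2L/\alpha\ge1$. If $\rho_g<m'y$ and $\rho'<y$, then $dP_0/dP_1<2y$. Consequently,
$$P_0(G)\le P_0\{\rho_g\ge m'y\}+1/y+2yP_1(G).$$
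By (17), $P_0\{\rho_g\ge m'y\}\ge p$. The negative part of $\log x$ is at most $1/(ex)$, so
$$I\,E_0[N]=E_0[\log\rho_g]\ge p\log(m'y)-e^{-1}.$$

Insert this in (17). Some realization of the random problem has an expected cost at least as large as the average. Letting $\xi\to0$ proves both parts. ∎

### A.5 Proofs of Theorems 4 and 5

*Theorem 4, upper bounds.* Put $\Lambda'=\log(mL'/\alpha)$. For Algorithm $\mathcal E$, apply (2) with depth bound $2L'$, $\kappa^*=2\sigma^2+1$ and $H=k\kappa^*$. Since $\log(2m)\le\Lambda'$,
$$\frac{T^*}{\sigma^2k\Lambda'}\le2\Bigl(\frac{1+\gamma}{1-6\gamma}\Bigr)^2+C\Bigl(\frac1{\Lambda'}+\frac1{\sigma^2}+\sqrt{L'/k}\Bigr).$$
Taking $\gamma=1/12$ gives the first upper bound. Passing to the limit and then letting $\gamma\to0$ gives the second.

*Theorem 4, lower bounds.* Apply Theorem 3(a) with $L_0\le L'$ iterations and $n=\lfloor k/L_0\rfloor$. The depth is then at most $L$.

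For the first bound, take $\theta=1/10$ and $L_0=\max\{1,\lfloor L'/4\rfloor\}\ge L'/8$. Then $n\ge4M$, $nL_0\ge3k/4$ and $p\ge0.44$. The number $x=\log(\theta^2mL_0/\alpha)$ is at least $\log10$ and at least $\Lambda'-\log800$. Thus $x\ge\Lambda'/4$ and $px-e^{-1}\ge x/4$. It follows that
$$T^*\ge2\sigma^2\cdot0.9\cdot\frac{3k}4\cdot\frac{\Lambda'}{16}\ge\frac{\sigma^2k\Lambda'}{12}.$$

For the limit, fix a small $\theta$ and take $L_0=\max\{1,\lfloor\theta L'\rfloor\}\ge\theta L'/2$. Then $nL_0=(1-o(1))k$ and $M/n\le2\max\{M/k,\theta\}$, so $p\ge1-4\theta-o(1)$. Also $\log(\theta^2mL_0/\alpha)=(1-o(1))\Lambda'$. Therefore
$$\liminf\frac{T^*}{\sigma^2k\Lambda'}\ge2(1-\theta)(1-4\theta).$$
Now let $\theta\to0$. ∎

*Theorem 5.* The best desirable solution in the list, if there is one, is now fixed in advance. By (9) with $\ell_r=1$, it is misleading with probability at most $2\alpha/7$. As before, $\Pr\{F>0\}\le3\alpha/7$. Outside these two events, (8) and (10) show that the final answer is good.

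With $\ell_r=1$, the arguments of Appendix A.3 bound the means of the first three sums in (11) by $C\sigma^2k\log(m/\alpha)$. By (14), the expected number of promotions is at most $R\log(ek)$. By (15), each has $n_{it_i}\le C\sigma^2\log^3(ek)\log(m/\alpha)$. Adding these bounds completes the proof. ∎
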